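# Multi-Step Forecasting By Weights-Bounded Graph Attention Networks With Sharp Approximation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In multivariate time series forecasting (MTSF), a graph attention network (GAT) treats each series as a node and predicts its next $C$ values. Zhang, Li and Liu (2024) proposed bounding the weight matrices of such a network to control its generalization error. We ask how large the weights must be before the network can express the naive forecast, in which every series repeats its own last $C$ values. On graphs of large degree, with $H<C$ output heads, the smallest product of weight norms that achieves error $\varepsilon$ is
$$\varepsilon^{-2(C-H)/H},$$
up to factors polynomial in $C$. With the usual single output head, explaining any fixed share of the variance therefore requires a norm exponential in the horizon. The lower bound allows any depth, width and attention vectors. It holds for all networks simultaneously on every graph whose Grundy domination number is a sufficiently small fraction of its size. Three layers attain the rate, for the naive forecast and for every bounded function of a series' own history.

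## 1 INTRODUCTION AND BACKGROUNDS

Forecasting methods are routinely compared with the naive forecast, which copies the recent past of each series into its future. A linear model expresses this rule with an identity matrix. A GAT (Veličković et al., 2018) without skip connections has no such direct route, because every layer replaces the features of a node by an average over its neighborhood.

Zhang et al. (2024) study this architecture for MTSF. Their class bounds the weight matrices, leaves the attention vectors free, and produces all $C$ forecasts with one output head. They state a generalization bound proportional to the product of the weight bounds. They also observe that tighter weight bounds may increase the approximation error, but do not quantify the effect. We determine it for graphs of large degree.

Several limitations of attention are known. Brody et al. (2022) proved that a GAT head ranks the keys in the same order for every query. This constrains the attention matrix, but gives no error bound for a deep network whose values can compensate for it. Mustafa & Burkholz (2024) argued from the training dynamics that graph attention has difficulty switching off aggregation. For transformers, Amsel et al. (2024) proved exponential lower bounds for one layer of low-rank heads. Yu et al. (2025) proved parameter lower bounds for one layer with fewer heads than the intrinsic dimension of a retrieval task. A recent preprint (arXiv:2612.41648) bounds the probability with which mixtures of scalar dot-product heads can select distinct keys. To our knowledge, no earlier result gives matching bounds on the approximation error of GATs of unrestricted depth in terms of their weight norms.

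Our argument is geometric. With keys and values fixed, the output of a head moves along a curve as its query varies. The LeakyReLU score prevents this curve from turning too often. If the values have norm at most $\Lambda$, the curve fills the unit ball no better than a curve of length $O(\sqrt\Lambda)$. The error of a curve of length $\ell$ in dimension $C$ is known to be of order at least $\ell^{-1/(C-1)}$ (Mosconi & Tilli, 2005). The main difficulty is that each node has its own curve, and all these curves depend on the data. We show that they can nevertheless be described together with few bits per node.

Our main **contributions** are:

- A lower bound of order $\Lambda^{-H/(2(C-H))}$ on the error of every GAT with norm budget $\Lambda$. Its constants are explicit, and it holds under one combinatorial condition on the graph (Theorem 3.2).
- A matching three-layer construction (Theorem 4.2). The two bounds determine the required norm up to a polynomial in $C$, simultaneously in the accuracy, the horizon and the number of output heads (Theorem 5.1).

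## 2 PRELIMINARIES

### 2.1 Problem Formulation And The Graph Structure

The $N$ series are the nodes of an undirected graph $\mathcal G$. The neighborhood $\mathcal N(i)$ includes $i$. Node $i$ has an input $x_i$ with $\|x_i\|\le B$ and a target $y_i\in\mathbb R^C$, where $C\ge2$.

For noisy data, take $y_i$ to be the conditional mean of the future values given the inputs. Squared distance to $y_i$ is then the excess squared loss.

### 2.2 GATs Model

Fix $\alpha\in(0,1)$ and let
$$g(t)=\exp(\mathrm{LeakyReLU}_\alpha(t))=\max(e^t,e^{\alpha t}).$$
A head has a matrix $W$ and attention vectors $a,b$. From features $z_j$ it forms values $v_j=W^\top z_j$, queries $q_i=\langle a,v_i\rangle$ and keys $k_j=\langle b,v_j\rangle$. Its output at node $i$ is $Y_i(q_i)$, where
$$Y_i(q)=\frac{\sum_{j\in\mathcal N(i)}g(q+k_j)\,v_j}{\sum_{j\in\mathcal N(i)}g(q+k_j)}.\tag{1}$$

Each of the $L-1$ hidden layers concatenates $K$ heads and applies a coordinatewise activation with $|\sigma(t)|\le|t|$. The last layer averages $H$ heads with values in $\mathbb R^C$, as in Veličković et al. (2018). The model of Zhang et al. (2024) is the case $H=1$.

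### 2.3 The Approximation Error Framework for MTSF

Write $f_i$ for the output of a network $f$ at node $i$. Its error is
$$\mathrm{Err}_{\mathcal G}(f)=\Big(\mathbb E\,\frac1N\sum_{i=1}^N\|f_i-y_i\|^2\Big)^{1/2}.$$

### 2.4 The Grundy Domination Number

Consider sequences of nodes $j_1,\dots,j_s$ in which each $\mathcal N(j_l)$ contains a node $i_l$ outside $\mathcal N(j_1)\cup\dots\cup\mathcal N(j_{l-1})$. The greatest length of such a sequence is the *Grundy domination number* $\gamma$ of $\mathcal G$ (Brešar et al., 2014).

For a complete graph, $\gamma=1$. For disjoint cliques, such as fully connected market sectors, $\gamma$ is the number of cliques.

If edges appear independently with probabilities at least $p$, then $\gamma=O(p^{-1}\log N)$ with high probability. Indeed, there are at most $N^{2s}$ choices of $(i_l,j_l)_{l\le s}$, and each requires at least $s(s-1)/4$ distinct edges to be absent.

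## 3 APPROXIMATION LOWER BOUND FOR THE GAT MODEL

### 3.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $e_1,\dots,e_C$ is the standard basis. The letter $c$ denotes positive constants that depend at most on $\alpha$ and may change between occurrences.

### 3.2 Function Class of GAT

Following Zhang et al. (2024), let each matrix in hidden layer $l$ have Frobenius norm at most $M_l$. Let each column of each output matrix have norm at most $M_L$. We call
$$B\sqrt C\,K^{(L-1)/2}M_1\cdots M_L\tag{2}$$
the *norm budget*. Let $\mathcal F_\Lambda$ contain all networks with $H$ output heads and budget at most $\Lambda$. Depth, widths, $K$ and attention vectors are otherwise unrestricted.

A head forms convex combinations, so hidden layer $l$ multiplies the largest feature norm by at most $\sqrt K M_l$. Hence every value in the last layer has norm at most $\Lambda$.

The lower bound uses nothing else about the hidden layers. Let $\mathcal O_\Lambda$ be the set of all arrays $(\hat y_i)_{i\le N}$ obtained by averaging $H$ expressions of the form (1), with arbitrary queries, arbitrary keys, and arbitrary values of norm at most $\Lambda$. It contains every output of every $f\in\mathcal F_\Lambda$.

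### 3.3 The Forecasts Available to One Node

Fix the keys and values of the output heads. The *reachable set* $S_i$ consists of the forecasts that node $i$ obtains as its $H$ queries range over $\mathbb R^H$.

**Theorem 3.1** (Size of a reachable set). *Suppose all values have norm at most $\Lambda$, where $\Lambda\ge1$. Let $Q$ be a ball of radius $2$ and let $0<\delta\le1$. Every subset of $S_i\cap Q$ whose points are more than $\delta$ apart has at most*
$$\big(104\sqrt\Lambda/\delta\big)^H$$
*elements.*

The bound does not depend on the keys or on the number of neighbors. The proof is in §A.

### 3.4 Approximation Error Bound of the GAT Class for MTSF

**Theorem 3.2** (Lower bound). *Let $1\le H<C$ and $\Lambda,A\ge1$. Suppose $y_1,\dots,y_N$ are independent. Suppose each is supported on a ball of radius $1$ and has density at most $A$ times the uniform density on that ball. Put*
$$\varepsilon_*=\Big(A\,\big(10^4C^2\sqrt\Lambda\big)^H\Big)^{-1/(C-H)}.$$
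*There is an absolute constant $c_0$ such that, if $N/\gamma\ge c_0(C\Lambda/\varepsilon_*)^7$, then*
$$\mathbb E\inf_{\hat y\in\mathcal O_\Lambda}\frac1N\sum_{i=1}^N\|\hat y_i-y_i\|\ \ge\ \varepsilon_*.$$
*In particular, $\mathrm{Err}_{\mathcal G}(f)\ge\varepsilon_*$ for every $f\in\mathcal F_\Lambda$.*

The proof is in §B. The infimum is inside the expectation, so the bound holds even if the hidden layers know every target. By conditioning, it also covers correlated series that satisfy the hypotheses given some common factors.

A statement about $\mathcal O_\Lambda$ needs a condition on $\gamma$. Let the keys decrease rapidly along a sequence $j_1,\dots,j_\gamma$ as in §2.4, and make all other keys much smaller. Then $i_l$ attends almost entirely to $j_l$, so $\gamma$ nodes can be given nearly arbitrary forecasts of norm at most $\Lambda$.

## 4 MATCHING UPPER BOUND WITH THREE LAYERS

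In this section $\sigma$ is the ReLU and $x_i=(1,\xi_i)$, where the constant feature plays the role of a bias. We take $B=\sqrt{D+1}$ and assume:

- The histories $\xi_i\in[-1,1]^D$ are independent copies of $\xi=(\xi^1,\dots,\xi^D)$, and no coordinate has atoms.
- The coordinate $\xi^1$ is *$\Delta$-spread* for some $\Delta\in(0,1]$. This means that, for some $s$, both $\{\xi^1\le s\}$ and $\{\xi^1\ge s+\Delta\}$ have probability at least $1/4$.
- The targets are $y_i=\psi(\xi_i)$ for a Borel map $\psi$ into the unit ball of $\mathbb R^C$.

Every network $f$ has a *limit network* $\bar f$, whose features are functions of one history $\xi$. It is defined layer by layer, replacing both sums in (1) by expectations over an independent copy of $\xi$. Put
$$\mathrm{Err}_\infty(f)=\big(\mathbb E\|\bar f(\xi)-\psi(\xi)\|^2\big)^{1/2}.$$

**Lemma 4.1.** *For each fixed $f$, $\mathrm{Err}_{\mathcal G}(f)\to\mathrm{Err}_\infty(f)$ along every sequence of graphs whose minimum degree tends to infinity.*

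Limits of this kind are standard; see Cordonnier et al. (2023).

**Theorem 4.2** (Upper bound). *For $1\le H\le C$ and $0<\varepsilon<1$, there is a three-layer GAT with $H$ output heads, $\mathrm{Err}_\infty(f)\le\varepsilon$, and norm budget at most*
$$c\,(CD/\Delta)^{13}\,\varepsilon^{-2(C-H)/H}.$$

In the construction, a small fraction of the nodes give up their own forecasts. Their values encode curves whose average passes near every point of the unit ball. Every other node uses its queries to select the point it needs. Both proofs are in §C.

## 5 WEIGHTS-BOUNDED GAT AND THE NAIVE FORECAST

Let $D=C$, let $\xi_i$ be uniform on the unit ball, and let $y_i=\xi_i$. Define
$$\Lambda^*(\varepsilon)=\inf\{\Lambda\ge1:\ \mathrm{Err}_\infty(f)\le\varepsilon\text{ for some }f\in\mathcal F_\Lambda\}.$$

**Theorem 5.1** (The norm needed for the naive forecast). *For all $1\le H<C$ and $0<\varepsilon<1$,*
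$$10^{-8}C^{-4}\,\varepsilon^{-2(C-H)/H}\ \le\ \Lambda^*(\varepsilon)\ \le\ c\,C^{33}\,\varepsilon^{-2(C-H)/H}.$$

*Proof.* Apply Theorem 3.2 with $A=1$ on growing complete graphs, and then apply Lemma 4.1. This gives $\mathrm{Err}_\infty(f)\ge\varepsilon_*$ for all $f\in\mathcal F_\Lambda$, which rearranges to the lower bound.

The density of $\xi^1$ is at most $\sqrt C$, so we may take $\Delta=1/(2\sqrt C)$ in Theorem 4.2. This gives the upper bound. ∎

Three consequences follow.

**Explained variance grows only logarithmically with the norm.** The target has total variance $C/(C+2)<1$. In the large-degree limit, the fraction explained by any $f\in\mathcal F_\Lambda$ is therefore at most
$$1-\varepsilon_*^2\le\frac{H}{C-H}\log\big(10^8C^4\Lambda\big).$$

**The generalization guarantee becomes exponentially expensive.** Zhang et al. (2024) state a bound $O(M_c/\sqrt n)$ for $n$ samples, with $M_c=N_e^LK^{L-1}\sqrt{L-1}\,B\prod_lM_l$ and $N_e=\max_i|\mathcal N(i)|$. This constant is at least the budget (2) divided by $\sqrt C$. If their class reaches limiting error $1/2$ for the naive forecast, then $M_c\ge10^{-8}C^{-9/2}4^{C-1}$, whatever its depth.

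**Output heads remove the obstruction.** For fixed $\varepsilon\in(0,1)$, a budget polynomial in $C$ suffices if and only if $H=\Omega(C/\log C)$. For $H=C$, Theorem 4.2 gives a budget independent of $\varepsilon$. Adding hidden heads cannot have either effect.

## 6 DISCUSSION

The obstruction depends on the shape of the score, and not only on its having a scalar query. With the score $-\lambda|q_i-k_j|$ and $q_i=k_i=\xi_i^1$, one head recovers the naive forecast on any fixed graph as $\lambda\to\infty$. A linear skip connection from input to output recovers it exactly.

Our results concern large neighborhoods. They do not cover the tuned model of Zhang et al. (2024), which uses six neighbors, and the threshold on $N/\gamma$ in Theorem 3.2 is large and not optimized. The upper bound uses wide layers and large attention vectors, both of which the class permits. We do not quantify the degree at which its limiting error is approached, and we make no claim that training finds it.

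# Supplementary Material

## A Proof of Theorem 3.1

**Lemma A.1.** *For one head with values of norm at most $\Lambda$, the set $Y_i(\mathbb R)$ lies on a continuous piecewise linear path $\Gamma:[0,1]\to\mathbb R^C$. The norms of the jumps of $\Gamma'$ sum to at most $8\Lambda$.*

*Proof.* On $\mathcal N(i)$ define probability vectors $\pi_j\propto e^{k_j}$ and $\nu_j\propto e^{\alpha k_j}$. For $t\in[0,1]$ put
$$w_j(t)=\max\{t\pi_j,(1-t)\nu_j\},\qquad Z=\sum_jw_j,\qquad F=\sum_jw_jv_j.$$
Given $q$, choose $t$ with $t/(1-t)=e^{(1-\alpha)q}\sum_je^{k_j}/\sum_je^{\alpha k_j}$. Then $g(q+k_j)$ is proportional to $w_j(t)$, so $Y_i(q)=F(t)/Z(t)$.

We have $\max(t,1-t)\le Z(t)\le1$. Introduce the time $u(t)=\int_0^tZ^{-2}$, whose total duration is at most $2\int_{1/2}^1t^{-2}dt=2$. Then
$$\frac{d}{du}\frac FZ=F'Z-FZ',$$
where primes denote derivatives in $t$. This velocity is constant on any interval where $F$ and $Z$ are affine.

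Each $w_j$ has one kink, at which its slope increases by $\pi_j+\nu_j$. That kink changes the velocity by $(\pi_j+\nu_j)(Zv_j-F)$, which has norm at most $2\Lambda(\pi_j+\nu_j)$. These bounds sum to $4\Lambda$. Rescaling time to $[0,1]$ multiplies velocities by at most $2$. ∎

**Step 1: cutting the paths.** Let $n=\lceil\sqrt{8\Lambda}\rceil\le4\sqrt\Lambda$. Cut each path at the multiples of $1/n$. For $l=1,\dots,n-1$, also cut it at the first time, if any, when the running sum of jump norms reaches $8\Lambda l/n$. This leaves at most $2n\le8\sqrt\Lambda$ pieces.

Each piece has duration at most $1/n$, and its interior jumps total at most $8\Lambda/n$. After rescaling to $[0,1]$, it is therefore an affine map plus a map with Lipschitz constant at most $8\Lambda/n^2\le1$.

**Step 2: packing.** Choosing one piece for each head covers $S_i$ by at most $(8\sqrt\Lambda)^H$ patches of the form
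$$y(u)=y_0+Ru+E(u),\qquad u\in[0,1]^H.$$
Here $R$ is linear and $\|E(u)-E(u')\|\le\|u-u'\|_\infty$. The map $y$ is $1$-Lipschitz for the norm $\|u\|_*=\|u\|_\infty+\|Ru\|$.

If $y(u)$ and $y(u')$ both lie in $Q$, then $\|R(u-u')\|\le5$, so $\|u-u'\|_*\le6$. A $\delta$-separated subset of the patch in $Q$ thus lifts to a $\delta$-separated subset of a ball of radius $6$ in an $H$-dimensional normed space. Comparing volumes bounds its size by $(1+12/\delta)^H\le(13/\delta)^H$. Summing over the patches proves the theorem. ∎

## B Proof of Theorem 3.2

We first show that the reachable sets of all nodes have a short joint description. The sampling follows Maurey's empirical method (Pisier, 1981), with random ranks shared between neighborhoods as in Cohen (1997).

**Lemma B.1.** *Let $0<\delta\le1$ and $m=\lceil(128\Lambda/\delta)^2\rceil$. There is a family $\mathcal S$ of tuples $(S_1,\dots,S_N)$ of reachable sets, all with values of norm at most $\Lambda$, such that*
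$$\log|\mathcal S|\le6HCm\gamma\log(7mN/\gamma).$$
*Moreover, for every $\hat y\in\mathcal O_\Lambda$, some tuple in $\mathcal S$ satisfies $\frac1N\sum_i\mathrm{dist}(\hat y_i,S_i)\le\delta$.*

*Proof.* Consider one head, with its keys and values fixed.

**Step 1: a sampling formula.** Let $G_j,G'_j$ be independent standard Gumbel variables. Put $\zeta_j=k_j+G_j$ and $\zeta'_j=\alpha k_j+G'_j$. Let $J(i)$ and $J'(i)$ maximize $\zeta$ and $\zeta'$ over $\mathcal N(i)$. Define
$$\theta_i=\frac{\zeta'_{J'(i)}-\zeta_{J(i)}}{1-\alpha},\qquad b_i^+=\max(\theta_i,-k_{J(i)}),\qquad b_i^-=\min(\theta_i,-k_{J'(i)}),$$
$$X_i(q)=v_{J(i)}1\{q\ge b_i^+\}+v_{J'(i)}1\{q<b_i^-\},\qquad I_i(q)=1\{q\ge b_i^+\}+1\{q<b_i^-\}.$$

Among the numbers $q+\zeta_j$ and $\alpha q+\zeta'_j$, $j\in\mathcal N(i)$, the largest is of the first kind exactly when $q\ge\theta_i$, apart from ties. The indicators retain a winner $j$ of the first kind if $q+k_j\ge0$, and a winner of the second kind if $q+k_j<0$. By Lemma D.1, node $j$ wins and is retained with probability
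$$\frac{g(q+k_j)}{\sum_{l\in\mathcal N(i)}\big(e^{q+k_l}+e^{\alpha(q+k_l)}\big)}.$$
Hence $Y_i(q)=\mathbb EX_i(q)/\mathbb EI_i(q)$ and $\mathbb EI_i(q)\ge1/2$.

**Step 2: a sketch.** Average $m$ independent copies to obtain $\bar X_i$ and $\bar I_i$. Put $\tilde Y_i=\bar X_i/\bar I_i$, with $0/0=0$. Then $\|\tilde Y_i\|\le\Lambda$ and
$$(\mathbb EI_i)(\tilde Y_i-Y_i)=(\bar X_i-\mathbb EX_i)-\tilde Y_i(\bar I_i-\mathbb EI_i).$$
Applying Lemma D.2 to each of the four indicator terms gives
$$\mathbb E\sup_q\|\tilde Y_i(q)-Y_i(q)\|\le32\Lambda/\sqrt m\le\delta/4.$$

Fix a realization without ties for which the average of these suprema over $i$ is at most $\delta/4$. In $\tilde Y_i$, round every value to a fixed $\delta/4$-net of the ball of radius $\Lambda$. Such a net exists with at most $(9\Lambda/\delta)^C$ points.

Call the tuple of ranges of the rounded functions the *sketch*. On average over $i$, its $i$th entry is within Hausdorff distance $\delta/2$ of $Y_i(\mathbb R)$.

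**Step 3: counting sketches.** A sketch is determined by three items.

*(a) The $2m$ sampled maps $J,J'$.* List the image of a map $J$ in decreasing order of $\zeta$. If $J(i)=j$, then $i$ lies in $\mathcal N(j)$ and in the neighborhood of no earlier node of the list. The image therefore has at most $\gamma$ elements.

The map $J$ is determined by the counts $|J^{-1}(j)|$. To see this, let $\tilde J(i)\in\mathcal N(i)$ be any map with the same counts. Then $\sum_i\zeta_{\tilde J(i)}=\sum_i\zeta_{J(i)}$. Each term on the right is the unique maximum over $\mathcal N(i)$, so $\tilde J=J$.

The number of count vectors is at most
$$\sum_{s=1}^{\gamma}\binom Ns\binom{N-1}{s-1}\le(eN/\gamma)^{2\gamma}.$$
The same argument applies to $J'$. This gives at most $(eN/\gamma)^{4m\gamma}$ choices for all the maps.

*(b) The rounded values on their images.* There are at most $(9\Lambda/\delta)^{2m\gamma C}$ choices.

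*(c) For each $i$, the order, including ties, of the $3m$ sampled numbers $\theta_i,-k_{J(i)},-k_{J'(i)}$.* This order determines which indicator patterns occur as $q$ varies. Given the maps, all these numbers are linear forms in $4m\gamma$ variables: one key and one perturbed key for each image point of each map. The orders are determined by the signs of at most $5m^2N$ differences. By Lemma D.3 there are at most $(7mN/\gamma)^{4m\gamma}$ choices.

Since $9\Lambda/\delta\le m$ and $C\ge2$, the logarithm of the number of sketches is at most $6Cm\gamma\log(7mN/\gamma)$.

**Step 4: representatives.** For each sketch that occurs, choose one set of keys and values producing it. If two heads have the same sketch, their sets $Y_i(\mathbb R)$ are at average Hausdorff distance at most $\delta$. Let $\mathcal S$ consist of the tuples of reachable sets of all $H$-tuples of representatives. Averaging over the heads proves the lemma. ∎

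*Proof of Theorem 3.2.* Define $\rho\in(0,1)$ by
$$\rho^{C-H}=\frac1{8eAC\,(104C\sqrt\Lambda)^H}.$$
Since $32e\cdot104<10^4$, we have $\varepsilon_*\le4^{-1/(C-H)}\rho$.

Fix a reachable set $S_i$. Let $Q$ be the ball of radius $2$ concentric with the ball supporting $y_i$. By Theorem 3.1, the set $S_i\cap Q$ has a $\rho/C$-net of size at most $(104C\sqrt\Lambda/\rho)^H$. If $\mathrm{dist}(y_i,S_i)<\rho$, then $y_i$ is within $\rho(1+1/C)$ of this net. Hence
$$\mathbb P\{\mathrm{dist}(y_i,S_i)<\rho\}\le A\Big(\frac{104C\sqrt\Lambda}\rho\Big)^H\rho^C\Big(1+\frac1C\Big)^C\le\frac1{8C}.$$
For a fixed tuple, Hoeffding's inequality shows that more than $N/(4C)$ of these events occur with probability at most $e^{-N/(32C^2)}$.

Apply Lemma B.1 with $\delta=\rho/(4C)$. Write $\Theta=C\Lambda/\varepsilon_*$ and $x=N/\gamma$. Then $m\le2(512\Theta)^2$ and $C\le\Theta$. If $c_0$ is large enough, the hypothesis $x\ge c_0\Theta^7$ implies
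$$x\ge384C^4m\log(7mx),\qquad e^{-N/(64C^2)}\le\frac1{2C}.$$
The first inequality gives $\log|\mathcal S|\le N/(64C^2)$.

By a union bound, with probability at least $1-1/(2C)$, no tuple in $\mathcal S$ has more than $N/(4C)$ nodes with $\mathrm{dist}(y_i,S_i)<\rho$. On this event, every $\hat y\in\mathcal O_\Lambda$ satisfies
$$\frac1N\sum_i\|\hat y_i-y_i\|\ge\Big(1-\frac1{4C}\Big)\rho-\delta=\Big(1-\frac1{2C}\Big)\rho.$$
The expected infimum is therefore at least $(1-1/C)\rho\ge4^{-1/C}\rho\ge\varepsilon_*$. Jensen's inequality gives the statement about $\mathrm{Err}_{\mathcal G}$. ∎

## C Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $d=\min_i|\mathcal N(i)|$. Let $\epsilon_l$ be the largest, over nodes $i$, of the expected distance between the layer-$l$ feature at $i$ and the limit feature at $\xi_i$. Thus $\epsilon_0=0$.

For fixed $f$, all features are bounded. On bounded sets $g$ is Lipschitz and bounded away from zero. Replacing the incoming features by their limits therefore changes (1) by at most $c_f\epsilon_{l-1}$ in expectation, where $c_f$ does not depend on the graph.

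After this replacement, the terms with $j\ne i$ are bounded and i.i.d. given $\xi_i$. The averages in the numerator and denominator are thus within $c_fd^{-1/2}$ of their limits in expectation. Hence $\epsilon_l\le c_f(\epsilon_{l-1}+d^{-1/2})$, and $\epsilon_L\to0$. Boundedness gives convergence in mean square. ∎

From now on we work with limit networks. For an atomless random variable $r\in[-1,1]$, define
$$T_r(t)=\frac{\mathbb E[r\,g(r-t)]}{\mathbb E[g(r-t)]}\in[-1,1].$$

**Lemma C.1.** *The function $T_r$ is $2$-Lipschitz. It is strictly decreasing on the smallest interval containing the support of $r$. If $r$ is $\Delta$-spread, then $T_r(r)$ is atomless and $c\Delta^2$-spread.*

*Proof.* Under $\mathbb E_t$, let $r,r'$ be independent with the law of $r$ reweighted by $g(r-t)$. The logarithmic derivative of $g$ is $\alpha+(1-\alpha)1_{(0,\infty)}$. Therefore
$$T_r'(t)=-(1-\alpha)\,\mathrm{Cov}_t(r,1\{r>t\})=-(1-\alpha)\,\mathbb E_t\big[(r-r')1\{r'<t<r\}\big].$$
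This proves the first two claims, and shows that $T_r(r)$ is atomless.

The normalized reweighting factor is at least $e^{-2}$. On an interval $(s,s+\Delta)$ witnessing the spread, we get $|T_r'|\ge(1-\alpha)e^{-4}\Delta/16$. Integrating over this interval proves the last claim. ∎

The next lemma supplies two kinds of signals to the output layer. Functions of $\xi^1$ arrive at full size. Functions of the whole history arrive at a tiny size, which an attention vector can enlarge. The latter are encoded through sums of univariate functions, in the manner of Kolmogorov (1957).

**Lemma C.2.** *Let $S\ge1$ and $0<\delta<1$. For $l=1,\dots,p$, let $U_l:[-1,1]\to[-S,S]$ be Borel, and let $\tau_l$ be a bounded Borel function of $\xi$. Then there exist:*

- *two hidden layers, each with $K=\max(D,p+1)$ heads of Frobenius norm at most $2$;*
- *vectors $w_1,\dots,w_p$ of norm at most $cS/\Delta^4$;*
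- *a number $\theta\in(0,\delta)$;*

*such that the resulting limit features $z(\xi)$ satisfy, with probability at least $1-\delta$,*
$$|\langle w_l,z(\xi)\rangle-U_l(\xi^1)-\theta\tau_l(\xi)|\le\theta\delta\quad\text{for all }l.$$

*Proof.* **A basic head.** Suppose $1$ and $1+r$ are linear functionals of the incoming features, of norms at most $1$ and $\sqrt2$. Let $u$ be any linear functional of those features. Give $W$ columns computing
$$1,\qquad1+r,\qquad\beta'u,\qquad\beta(r-s)\quad\text{for finitely many }s.$$
For small $\beta,\beta'>0$ we have $\|W\|_F\le2$, and $\beta$ can be chosen without reference to $u$.

Choose the attention vectors so that the key is $r$ and the query is $-u$. After the ReLU, the outputs include
$$1,\qquad1+T_r(u),\qquad\beta(T_r(u)-s)_+.$$
Any finite list of continuous piecewise linear functions of $T_r(u)$ can thus be made linear functionals of the outputs.

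**The first layer.** For $d=1,\dots,D$, use a basic head with $r=u=\xi^d$. By Lemma C.1, every bounded Borel function of $\xi^d$ is almost surely a Borel function of $T_{\xi^d}(\xi^d)$. It is therefore a limit in probability of continuous piecewise linear functions of that variable.

With enough knots $s$, linear functionals of this layer can consequently approximate in probability any finite list of bounded Borel *additive* functions $\sum_dh_d(\xi^d)$. We choose these knots last.

**The second layer.** All heads use $r=T_{\xi^1}(\xi^1)$. Applying Lemma C.1 twice shows that $T_r$ maps an interval $I$ homeomorphically onto an interval $[t_0-\omega,t_0+\omega]$ with $\omega\ge c\Delta^4$.

Choose functions $\tilde\tau_l$ that are constant on the cells of a fine dyadic grid of the cube. By martingale convergence, we can arrange that $\max_l|\tilde\tau_l-\tau_l|\le\delta/2$ with probability at least $1-\delta/2$. Numbering the cells lexicographically and rescaling gives an additive function $u_0$, with values in $I$, that takes a different value on each cell. Hence each $\tilde\tau_l$ is a continuous piecewise linear function of $T_r(u_0)$.

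Use these knots in head $0$. If its argument $u$ equals $u_0$, then fixed vectors $w'_l$ read off $\tilde\tau_l$ from its outputs. Choose $\theta\in(0,\delta)$ with $\theta\|w'_l\|\le1$ for all $l$.

For head $l\ge1$, put $u_l=T_r^{-1}(t_0+\omega U_l(\xi^1)/S)$. Then
$$U_l(\xi^1)=\frac S\omega\big(T_r(u_l)-t_0\big).$$
If the argument of this head equals $u_l$, the right side is a linear functional of its outputs with norm at most $\sqrt5S/\omega$. Add $\theta w'_l$ to this functional to obtain $w_l$.

Finally, choose the first layer to approximate the additive functions $u_0,\dots,u_p$. The quantities read off above are fixed Lipschitz functions of these arguments. A sufficiently fine approximation changes all of them by at most $\theta\delta/2$, outside an event of probability $\delta/2$. Zero columns and zero heads equalize the widths and head counts. ∎

*Proof of Theorem 4.2.* Let $s$ be uniform on $[-1,1]$. Put $T=T_s$ and
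$$Z(t)=\mathbb Eg(s-t)=\tfrac12\Big(e^{1-t}-1+\frac{1-e^{-\alpha(1+t)}}\alpha\Big),\qquad|t|\le1.$$
On this interval $Z\ge e^{-2}$, and $Z,Z',Z''$ are bounded.

**Step 1: curves that cover the ball.** Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Given a list $o_0,\dots,o_{n-1}$ of points in the unit ball, define for head $h$
$$\Gamma_h(t)=H\sum_{l=0}^{n-1}\chi(u_l)\,(o_l+u_le_h),\qquad u_l=4n\Big(t+\frac12-\frac{l+1/2}n\Big).$$
The summands are supported in disjoint consecutive intervals of length $1/n$ in $[-1/2,1/2]$. In the $l$th interval, $\Gamma_h/H$ traverses the segment $o_l+[-1,1]e_h$. The curve and its first two derivatives are bounded by $S_0=cHn^2$, where we take $c\ge1$.

Keys must be linear functions of values. We therefore reserve for each head a coordinate $\kappa_h\ne h$ in which $\Gamma_h$ vanishes. For a number $\mu_h>0$, the head will trace the curve
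$$\tilde\Gamma_h(t)=\Gamma_h(t)+\mu_h\big(T(t)-T(0)\big)e_{\kappa_h}.$$

Let $\varepsilon_1=(1-1/C)\varepsilon$, and let $\lambda\ge2$ be a parameter fixed in Step 4. We claim that for every $y$ in the unit ball there are Borel choices $t_h(y)\in[-1/2,1/2]$ with
$$\Big\|y-\frac1H\sum_h\tilde\Gamma_h(t_h(y))\Big\|\le\varepsilon_1+\frac\varepsilon{3C}.\tag{3}$$

*Case $H\ge2$.* Put $\varrho=\varepsilon_1^{1/H}$. Take a $\varrho$-net $\mathcal C$ of the unit ball of $\mathrm{span}(e_{H+1},\dots,e_C)$, with $\mathcal C=\{0\}$ if $H=C$. By Lemma D.4 and $(1-1/C)^{-C}\le4$, we may assume
$$n=|\mathcal C|\le cC^{5/2}\varepsilon^{-(C-H)/H}.$$
Give head $h$ the list $\varrho^{h-1}\mathcal C$. Approximating each successive residual shows that $\sum_h\varrho^{h-1}\mathcal C$ is a $\varrho^H$-net of that ball. This is successive refinement, as in Equitz & Cover (1991).

The segments supply the first $H$ coordinates of $y$ exactly. Choose any $\kappa_h\in\{1,\dots,H\}\setminus\{h\}$ and set $\mu_h=1/\lambda$. Then (3) holds whenever $\lambda\ge6C/\varepsilon$.

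*Case $H=1$.* Set $\kappa_1=2$. By Lemma C.1, there is $\mu_1$, depending only on $\alpha$, such that $\mu_1(T(t)-T(0))$ takes every value in $[-1,1]$ on $|t|\le1/2$.

Take an $\varepsilon_1$-net of the unit ball of $\mathrm{span}(e_3,\dots,e_C)$, using $\{0\}$ if $C=2$. Form the list by repeating this net $n'=\lceil12\max(\mu_1,1)C/\varepsilon\rceil$ times. During one repetition, the second coordinate of $\tilde\Gamma_1$ changes by at most $2\mu_1/n'\le\varepsilon/(3C)$.

Choose a repetition during which this coordinate equals $y_2$. Within it, choose the nearest net point, and then the point of its segment with first coordinate $y_1$. This proves (3), with
$$1/\varepsilon\le n\le cC^{7/2}\varepsilon^{-(C-1)}.$$

**Step 2: values that generate the curves.** Away from zero, $g''-(1+\alpha)g'+\alpha g=0$. At zero, $g'$ jumps by $1-\alpha$. For smooth $F$ with compact support in $(-1,1)$, integration by parts therefore gives
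$$\int_{-1}^1g(s-t)\big(F''+(1+\alpha)F'+\alpha F\big)(s)\,ds=(1-\alpha)F(t).$$
Take $F=Z\Gamma_h$ and set
$$V_h(s)=\frac2{1-\alpha}\big(F''+(1+\alpha)F'+\alpha F\big)(s)+\mu_h\big(s-T(0)\big)e_{\kappa_h}.$$
Then $\|V_h\|\le cS_0+2\mu_h$ and
$$\mathbb E[g(s-t)V_h(s)]=Z(t)\tilde\Gamma_h(t).\tag{4}$$

**Step 3: the network.** Let $\Phi$ be the distribution function of $\xi^1$, and put $\eta=e^{-\alpha\lambda/2}$. Call a node a *carrier* if $\Phi(\xi^1)\le\eta$. This event has probability $\eta$. Conditional on it, $s=2\Phi(\xi^1)/\eta-1$ is uniform on $[-1,1]$. Define
$$U_h(\xi^1)=\begin{cases}V_h(s)&\text{at carriers},\\-\mu_h\lambda e_{\kappa_h}&\text{elsewhere},\end{cases}\qquad\tau_h(\xi)=\big(T(0)-t_h(\psi(\xi))\big)e_h.$$
The functions $U_h$ are bounded in norm by $S=c(S_0+\lambda\max_h\mu_h)$.

Apply Lemma C.2 to the $p=HC$ coordinates of these functions, and use the vectors $w_l$ as the columns of the output matrices. By (2), the budget is at most
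$$\Lambda=cPS,\qquad P=\sqrt{C(D+1)}\,K\Delta^{-4}\le3D^{3/2}C^{5/2}\Delta^{-4}.$$
This bound does not depend on $\delta$, and we may assume $\Lambda\ge S\ge1$.

Give output head $h$ the attention vectors $a=e_h/\theta$ and $b=e_{\kappa_h}/\mu_h$. As $\delta\to0$, the following limits hold in probability:

- The values tend to $U_h$.
- The keys tend to $s-T(0)$ at carriers and to $-\lambda$ elsewhere.
- At a non-carrier, the query tends to $T(0)-t$, where $t=t_h(\psi(\xi))$.

Values and keys stay uniformly bounded. By bounded convergence and (4), the output of the head at a non-carrier tends in probability to
$$\frac{\eta Z(t)\tilde\Gamma_h(t)-(1-\eta)\,g(T(0)-t-\lambda)\,\mu_h\lambda e_{\kappa_h}}{\eta Z(t)+(1-\eta)\,g(T(0)-t-\lambda)}.$$
Since $g(T(0)-t-\lambda)\le e^{\alpha(2-\lambda)}\le e^2\eta^2$, this limit is within $cS\eta$ of $\tilde\Gamma_h(t)$.

All outputs have norm at most $\Lambda$. The carriers therefore contribute at most $(\Lambda+1)\sqrt\eta$ to the error. Together with (3), this gives
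$$\limsup_{\delta\to0}\mathrm{Err}_\infty(f)\le\varepsilon_1+\frac\varepsilon{3C}+c\Lambda e^{-\alpha\lambda/4}.\tag{5}$$

**Step 4: choosing $\lambda$.** If $H\ge2$, then $\Lambda\le cPS_0$ independently of $\lambda$. Take $\lambda\ge6C/\varepsilon$ so large that the last term in (5) is at most $\varepsilon/(3C)$.

If $H=1$, take $\lambda=c_1PCS_0$ with $c_1\ge1$. Then $\Lambda\le cP\lambda$. Since $\lambda^2e^{-\alpha\lambda/4}$ is bounded and $S_0\ge1/\varepsilon$, the last term in (5) is at most $cP/\lambda\le c\varepsilon/(c_1C)$. This is at most $\varepsilon/(3C)$ for a large $c_1$ depending only on $\alpha$.

In both cases the right side of (5) is less than $\varepsilon$, so a small $\delta$ gives $\mathrm{Err}_\infty(f)\le\varepsilon$. Finally, $S_0\le cC^7\varepsilon^{-2(C-H)/H}$ in both cases, and hence
$$\Lambda\le cP^2CS_0\le c\,D^3C^{13}\Delta^{-8}\,\varepsilon^{-2(C-H)/H}.\qquad∎$$

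## D Auxiliary Lemmas

**Lemma D.1** (Gumbel-max identity; see Yellott, 1977). *Let $a_1,\dots,a_n$ be real, and let $G_1,\dots,G_n$ be independent standard Gumbel variables. Then $a_j+G_j$ is the largest of the $n$ sums with probability $e^{a_j}/\sum_le^{a_l}$.*

**Lemma D.2.** *Let $(U_l,b_l)_{l\le m}$ be i.i.d., with $U_l$ a Euclidean vector of norm at most $\Lambda$ and $b_l$ real. Then*
$$\mathbb E\sup_q\Big\|\frac1m\sum_lU_l1\{q\ge b_l\}-\mathbb E\big[U_11\{q\ge b_1\}\big]\Big\|\le\frac{4\Lambda}{\sqrt m}.$$
*The same bound holds for the indicators $1\{q<b_l\}$.*

*Proof.* Symmetrize with independent signs $\epsilon_l$, condition on the sample, and sort it by $b_l$. The left side is then at most $\frac2m\mathbb E\max_k\|\sum_{l\le k}\epsilon_lU_l\|$. Doob's $L^2$ inequality bounds the expected maximum by $2\Lambda\sqrt m$. Reverse the order for the other indicators. ∎

**Lemma D.3** (Buck, 1943). *If $M\ge d$, then $M$ linear forms on $\mathbb R^d$ have at most $\sum_{l\le d}2^l\binom Ml\le(2eM/d)^d$ sign patterns in $\{-,0,+\}^M$.*

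**Lemma D.4** (Rogers, 1963). *There is an absolute constant $c$ such that, for $d\ge1$ and $0<\varrho<1$, the unit ball of $\mathbb R^d$ can be covered by at most $c\,d^{5/2}\varrho^{-d}$ balls of radius $\varrho$ with centers in the unit ball.*

Rogers treats $d\ge9$. Smaller dimensions follow from the volume bound $(3/\varrho)^d$. Projecting the centers onto the unit ball preserves the covering.
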